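\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Separating bias from sensitivity in multialternative detection when noise correlations and decision weights are unknown}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
The multialternative detection (m-ADC) model of Sridharan, Steinmetz, Moore and Knudsen assigns a sensitivity and a criterion to each of $m$ stimulus locations. Its authors proved that the response probabilities determine these parameters, provided that the noise is known and independent across locations and that all locations receive equal weight in the decision. In an experiment, neither the noise correlations nor the weights are known.

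We prove three uniqueness theorems in which such quantities are recovered along with the sensitivities and criteria. With two locations, the Gaussian model with unknown correlation and weights maps its six parameters diffeomorphically onto the set of all contingency tables in which a stimulus makes every incorrect response rarer, but not impossible. With any number of locations and strictly log-concave noise, one contingency table determines the amplitude of a shared noise source or, alternatively, the weight of a cued location. With any number of locations, Gaussian noise and hyperbolic-ratio psychometric functions, finitely many contrasts determine the entire correlation matrix and all weights. Each theorem is global and holds at every parameter value.

\section*{Author Summary}
A subject who reports a target more often at one location may see it better there, or may simply favor that response. Existing theory separates these explanations if the analyst knows how the subject's internal noise is shared among locations and how the locations are compared. We show that this knowledge can often be extracted from the responses themselves. For two locations, a standard experiment contains exactly enough information. For more locations, varying the strength of the target supplies what is needed.

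\section*{Introduction}
In a Yes/No detection task, any hit rate and any smaller false-alarm rate, both strictly between zero and one, correspond to exactly one sensitivity and one criterion \cite{gs}. This correspondence is what allows a change in behavior to be attributed to perception or to bias.

The m-ADC model \cite{src,jov} carries the analysis over to tasks in which a target appears at one of $m$ locations or not at all. Each location has its own decision variable and criterion. The subject reports the location that exceeds its criterion by the most, and withholds the response (NoGo) if no criterion is exceeded. The main theorem of \cite{src} states that, for given independent noise distributions, the contingency table determines all $2m$ sensitivities and criteria.

Now suppose that the subject's arousal fluctuates between trials, or that one location is cued. In the first case the decision variables become correlated. In the second, the sensitivities may differ, and an ideal observer then weights the locations unequally. Both extensions are proposed in \cite{src}, without a uniqueness result. General inversion theorems for choice probabilities \cite{hm,hs,nt,bgh} allow correlated noise, but they hold the noise distribution fixed. They leave open whether a wrong correlation, combined with wrong sensitivities and criteria, could reproduce the data exactly.

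Here we exclude that possibility in three settings. The first two use the same single contingency table as \cite{src}. The third uses the psychometric design of \cite{src} and places no restriction on the number of locations, the correlations or the weights.

\section*{Results}

\subsection*{The m-ADC model with correlated noise and weighted decisions}
Let $m\ge2$. We set $X_j=1$ if the stimulus is at location $j$ and $X_j=0$ otherwise. At most one $X_j$ is nonzero. The structural model is
\begin{equation}\label{sm}
\Psi_i=d_iX_i+\varepsilon_i,\qquad d_i>0,\qquad i=1,\dots,m.
\end{equation}
The decision rule assigns a score to each response, with $0$ denoting NoGo, and selects the largest:
\begin{equation}\label{dr}
\boxed{\;U_0=0,\qquad U_i=w_i(\Psi_i-c_i),\qquad Y=\arg\max_{0\le i\le m}U_i.\;}
\end{equation}
The criteria $c_i$ are real and the weights $w_i$ are positive. Only ratios of weights affect $Y$. We write $p^i_j$ for the probability of response $i$ to a stimulus at $j$, with $j=0$ for catch trials. The matrix $(p^i_j)$ is the \emph{contingency table}.

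In the \emph{Gaussian model}, $\varepsilon\sim\mathcal N(0,R)$ for a positive definite correlation matrix $R$, and $\sum_iw_i=1$. The Gaussian model of \cite{src} has $R=I$ and equal weights. The ideal observer for $R=I$ has $w_i\propto d_i$. As $R$ and $w$ vary, the scores take every positive definite covariance up to scale, so this is the unrestricted multinomial probit model.

We use two known facts, whose short proofs are recalled in the Methods. Fix the weights and a noise distribution with an everywhere positive density.
\begin{quote}
\textbf{(F1)} For $j\ge1$ and $i\ne j$, the probability $p^i_j$ is positive and strictly decreasing in $d_j$.

\textbf{(F2)} The catch-trial probabilities determine the criteria, and $p^j_j$ then determines $d_j$.
\end{quote}
Fact (F2) contains the uniqueness theorem of \cite{src}. Our task is to recover what (F2) holds fixed.

\subsection*{Uniqueness from a single contingency table}

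\subsubsection*{I. Uniqueness and existence of all 2-ADC parameters}
For $m=2$, let $\rho$ be the correlation of $\varepsilon_1$ and $\varepsilon_2$. The parameter vector $(c_1,c_2,d_1,d_2,\rho,w_1)$ of the Gaussian model ranges over
\[
\Theta=\RR^2\times(0,\infty)^2\times(-1,1)\times(0,1).
\]
A $3\times3$ contingency table also has six free entries. Let $\mathcal T$ be the set of tables satisfying
\begin{equation}\label{T}
0<p^i_j<p^i_0\qquad\text{for } j\in\{1,2\},\ i\in\{0,1,2\},\ i\ne j.
\end{equation}
By (F1), the model produces only tables in $\mathcal T$.

\begin{quote}
\textbf{Theorem 1} \ The map from parameters to contingency tables is a diffeomorphism of $\Theta$ onto $\mathcal T$. In particular, every table satisfying (\ref{T}) arises from exactly one set of criteria, sensitivities, correlation and weights.
\end{quote}

Two lemmas are needed (Appendices A.1--A.2).
\begin{quote}
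\textbf{Lemma 1} \ The Jacobian of the map $\Theta\to\mathcal T$ is nonsingular at every point.

\textbf{Lemma 2} \ If the tables of a sequence in $\Theta$ converge to a point of $\mathcal T$, then a subsequence converges in $\Theta$.
\end{quote}
Informally, no infinitesimal change of the parameters is invisible, and the parameters can degenerate only if one of the inequalities (\ref{T}) becomes tight. The theorem follows in three steps.
\begin{enumerate}[(i)]
\item By Lemmas 1 and 2, the map is a proper local diffeomorphism.
\item A proper local diffeomorphism into a connected manifold is a surjective covering map.
\item The set $\mathcal T$ is convex, hence simply connected, and $\Theta$ is connected. The covering therefore has one sheet. \hfill$\square$
\end{enumerate}

Thus, if the observed response proportions satisfy (\ref{T}), the maximum likelihood estimate exists, is unique and fits them exactly. Moreover, (\ref{T}) holds for \emph{every} noise distribution with a positive density. The Gaussian model therefore already produces all the tables that any such distribution can produce.

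\subsubsection*{II. Uniqueness of m-ADC parameters with shared noise or a cued location}
For general $m$ we dispense with the Gaussian assumption. Let $\varepsilon_1,\dots,\varepsilon_m,\eta$ be independent, with known densities that are positive and strictly log-concave on $\RR$. The densities may differ. Gaussian, logistic and Gumbel densities all qualify.

\begin{quote}
\textbf{Theorem 2} \ Let $m\ge2$.

(a) Suppose that all weights equal $1$ and that $\Psi_i=d_iX_i+\varepsilon_i+\sigma\eta$, with $\sigma\ge0$ unknown. Then the contingency table determines $\sigma$ and all $c_i,d_i$.

(b) Suppose that $\Psi_i=d_iX_i+\varepsilon_i$, that a designated location $k$ has an unknown weight $w_k>0$, and that the other weights equal $1$. Then the contingency table determines $w_k$ and all $c_i,d_i$.
\end{quote}
For standard Gaussian noise, part (a) covers every common correlation $\rho=\sigma^2/(1+\sigma^2)\in[0,1)$. Part (b) covers the ideal observer whose uncued locations share one sensitivity.

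We treat both parts together. In (a), subtract $\sigma\eta$ from all scores and put $k=0$. In (b), put $\sigma=w_k$. In both cases the scores are then independent, and $\sigma$ scales the noise of score $k$ alone.

Consider two parameter sets with the same catch-trial probabilities and $\sigma<\tilde\sigma$. Drive them with the same noise, and let $U_i,\tilde U_i$ be their catch-trial scores. For $i\ne k$, the difference $\tilde U_i-U_i$ is constant. After adding one constant to all the $\tilde U_i$, we can write
\begin{equation}\label{couple}
\tilde U_i=U_i-\nu_i\ \ (i\ne k),\qquad \min_{i\ne k}\nu_i=0,\qquad U_k=x_*+\sigma\zeta,\qquad \tilde U_k=x_*+\tilde\sigma\zeta .
\end{equation}
Here $x_*$ is the common value of the two affine functions $U_k,\tilde U_k$ where they cross, and $\zeta$ is a translate of $-\eta$ or of $\varepsilon_k$. Choose $j\ne k$ with $\nu_j=0$. Let $p^i(t)$ and $\tilde p^i(t)$ be the response probabilities when score $j$ is raised by $t$. The following are proved in Appendices A.3--A.4.

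\begin{quote}
\textbf{Lemma 3} \ The index $j$ is not $0$, and $\tilde p^k(t)>p^k(t)$ for all $t>0$.

\textbf{Lemma 4} \ There is a response $i\notin\{j,k\}$ with $\tilde p^i(t)\le p^i(t)$ for all $t>0$.
\end{quote}
In words, increasing $\sigma$ changes the pattern of errors at location $j$ in a way that no change in sensitivity can undo. Suppose that the two parameter sets have the same table.
\begin{enumerate}[(i)]
\item By Lemma 3, $\tilde p^k(\tilde d_j)=p^k(d_j)<\tilde p^k(d_j)$. By (F1), $\tilde d_j>d_j$.
\item By Lemma 4, $\tilde p^i(\tilde d_j)=p^i(d_j)\ge\tilde p^i(d_j)$. By (F1), $\tilde d_j\le d_j$.
\item These conclusions conflict, so equal tables force $\sigma=\tilde\sigma$. Fact (F2) then gives equality of the criteria and sensitivities. \hfill$\square$
\end{enumerate}

\subsection*{Uniqueness from psychometric functions}
As in \cite{src}, let sensitivity depend on the contrast $\xi>0$ through the hyperbolic-ratio function
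\begin{equation}\label{nr}
d_j(\xi)=d_{\max,j}\,\frac{\xi^{n_j}}{\xi^{n_j}+\xi_{50,j}^{\,n_j}},
\end{equation}
with three unknown positive parameters at each location. The criteria, weights and correlations do not depend on $\xi$.

\begin{quote}
\textbf{Theorem 3} \ For each $m\ge2$ there is an integer $K(m)$ with the following property. In the Gaussian model, the response probabilities at any $K(m)$ distinct positive contrasts per location determine the correlation matrix $R$, all weights, all criteria and all psychometric parameters.
\end{quote}
Neither the contrasts nor the parameters need to be generic.

Let $\Sigma=(w_iw_kR_{ik})$ be the covariance of $(U_1,\dots,U_m)$, and let $Q=\Sigma^{-1}$. Let $P^i_j(t)$ be the probability of response $i$ when the catch-trial score $U_j$ is raised by $t$. A stimulus of contrast $\xi$ corresponds to $t=t_j(\xi)=w_jd_j(\xi)$. For $i\ne j$, put $L_{ij}=-dP^i_j/dt$. We show in the Methods that these functions are entire, that $L_{ij}>0$ on $\RR$, and that $L_{ij}(0)=L_{ji}(0)$ for $i,j\ge1$. Appendices A.5--A.6 establish two further properties.

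\begin{quote}
\textbf{Lemma 5} \ There is an integer $K(m)$ such that, if two parameter sets give the same response probabilities for stimuli at location $j$ at $K(m)$ distinct contrasts, then they do so at every contrast.

\textbf{Lemma 6} \ Put $L_j=\sum_{0\le i\le m,\,i\ne j}L_{ij}$. For distinct $i,j\ge1$ and real $s\to\infty$,
\[
\frac{2\log|L_j(\mathrm is)|}{s^2}\to Q_{jj},\qquad \frac{L_{ij}(\mathrm is)}{L_j(\mathrm is)}\to-\frac{Q_{ij}}{Q_{jj}} .
\]
\end{quote}
Lemma 6 says that the responses to a stimulus at location $j$, continued to imaginary stimulus strengths, reveal column $j$ of the inverse covariance. Take two parameter sets that agree on the data of Theorem 3, and mark the second with tildes.
\begin{enumerate}[(i)]
\item By Lemma 5, $P^i_j(t_j(\xi))=\tilde P^i_j(\tilde t_j(\xi))$ for all $\xi>0$. The hit rate $P^j_j$ maps $\RR$ onto $(0,1)$ with positive derivative $L_j$. Hence $\psi=(\tilde P^j_j)^{-1}\circ P^j_j$ is real analytic on all of $\RR$, with $\psi'>0$ and $\psi(t_j(\xi))=\tilde t_j(\xi)$.
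\item Letting $\xi\to0$ gives $\psi(0)=0$ and $\tilde t_j/t_j\to\psi'(0)\in(0,\infty)$. Therefore $n_j=\tilde n_j$.
\item Both $1/t_j$ and $1/\tilde t_j$ are now increasing affine functions of $\xi^{-n_j}$. So $(A+Bt)\psi(t)=t$ on an interval, for constants $A>0$ and $B$. By analyticity this holds on $\RR$. If $B\ne0$, it fails at $t=-A/B$. Thus $\psi(t)=\alpha_jt$ with $\alpha_j>0$.
\item By analyticity again, $P^i_j(t)=\tilde P^i_j(\alpha_jt)$ for all complex $t$, and so $L_{ij}(t)=\alpha_j\tilde L_{ij}(\alpha_jt)$. The symmetry at $t=0$ shows that all $\alpha_j$ equal one number $\alpha$.
\item Lemma 6 gives $Q=\alpha^2\tilde Q$. Hence $\tilde R=R$ and $\tilde w=\alpha w$. The weights sum to one, so $\alpha=1$.
\item The catch-trial probabilities $P^i_j(0)$ agree, so (F2) gives $\tilde c=c$. Finally, $\tilde t_j=t_j$ gives $\tilde d_j(\xi)=d_j(\xi)$ for all $\xi$, which fixes the parameters of (\ref{nr}). \hfill$\square$
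\end{enumerate}

\section*{Discussion}
The uniqueness theorem of \cite{src} uses catch-trial responses and hit rates, and leaves the distribution of errors on stimulus trials as a test of fit. Our results show that these errors also measure the noise correlations and decision weights.

\subsection*{Assumptions and extensions}
Theorem 1 cannot be improved by adding a continuous parameter, since it uses all six degrees of freedom of the table. Nor can a further parameter common to all locations, such as the signal variance, be added to Theorem 2(a). When the locations are exchangeable, the table has only three free entries, and $c$, $d$ and $\sigma$ exhaust them.

Other restrictions may be removable. We have not determined whether a \emph{single} table identifies an arbitrary correlation matrix and arbitrary weights when $m\ge3$. Theorem 2 requires log-concavity, which is unnecessary when the noise is known. Theorem 3 relies on the form (\ref{nr}), and its proof gives no numerical value for $K(m)$. All three theorems concern exact response probabilities, and they do not say how many trials an accurate estimate requires.

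\subsection*{Relationship to previous identification results}
The closest earlier result is that of \cite{src,jov}. With a fixed noise distribution, including a correlated one, uniqueness also follows from \cite{hm,hs,bgh}, and existence for a single vector of choice probabilities is treated in \cite{nt}.

For the multinomial probit model with unknown covariance, Bunch \cite{bunch} discusses normalizations, and Keane \cite{keane} discusses formal identification through regressors and its fragility in practice. Cherapanamjeri et al.\ \cite{cdfm} prove global identification from three-way ranking probabilities, obtained by offering different subsets of the alternatives. In a detection experiment the set of responses is fixed, rankings are unobserved, and the stimulus shifts the scores by unknown amounts. We know of no earlier proof that three such probability vectors identify the unrestricted three-response probit model.

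Several of our tools come from earlier work. Han and Vytlacil \cite{hv} applied a global inverse function theorem to bivariate probit models with a binary instrument. The new ingredient in Theorem 1 is the Jacobian inequality of Appendix A.1. Lemma 4 uses the sign-change method of total positivity \cite{karlin}. Analytic continuation of choice probabilities is used for identification in \cite{iw,dp}, and symmetry of cross-derivatives in \cite{ar}. The finiteness in Lemma 5 is an application of Speissegger's theorem \cite{sp}.

\subsection*{Conclusion}
In the designs studied here, sensitivity and bias remain distinguishable when the noise is correlated or the locations are weighted unequally. Independence and equal weighting can therefore be treated as hypotheses to be tested within an identified model.

\section*{Methods}

\subsection*{Uniqueness when the noise is known}
Raising $U_j$ shrinks the event that any other score is largest. With a positive density, the event loses a set of positive probability and retains one. This is (F1). If two criterion vectors differ, consider the set of responses whose mean score increases the most between them, counting $0$ for NoGo. This is a proper subset of $\{0,\dots,m\}$, and its total probability strictly increases. So the criteria are unique. The hit rate is strictly increasing in $d_j$, which gives (F2).

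\subsection*{Linking the parameters to 2-ADC response probabilities}
Let $Z$ be standard normal in the plane, with density $\varphi$. Put
\[
a_0=0,\qquad a_1=w_1(1,0),\qquad a_2=w_2\bigl(\rho,\sqrt{1-\rho^2}\bigr).
\]
On catch trials $U_i=\ip{a_i}{Z-v}$, where the point $v$ is defined by $\ip{a_i}{v}=w_ic_i$ for $i=1,2$. In the triangle $a_0a_1a_2$, let the side opposite $a_k$ have length $\ell_k$ and outward unit normal $u_k$. Then
\begin{equation}\label{close}
\ell_0u_0+\ell_1u_1+\ell_2u_2=0 .
\end{equation}
The three response regions are sectors with vertex $v$. The ray from $v$ in direction $u_k$ separates the two responses other than $k$. A stimulus at $j$ translates the sectors so that the vertex becomes $v+\delta_ju_j$, where $\delta_j=d_j/\sqrt{1-\rho^2}$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define
\[
\lambda(\tau)=\frac{\phi(\tau)}{1-\Phi(\tau)},\qquad \mu(\tau)=\lambda(\tau)-\tau>0 .
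\]
For a vertex $v$, put $\tau_k=\ip{v}{u_k}$, $\lambda_k=\lambda(\tau_k)$ and $\mu_k=\mu(\tau_k)$. By (\ref{close}), $\sum_k\ell_k\tau_k=0$. We may therefore define
\[
S=\sum_k\ell_k\lambda_k=\sum_k\ell_k\mu_k,\qquad H_{jk}(v)=\frac{\lambda_j\ell_k\mu_k}{S}.
\]

Now vary the parameters, and denote derivatives by dots. Let $u_k^\perp$ be $u_k$ turned counterclockwise through a right angle, and write $\dot u_k=\omega_ku_k^\perp$. At the point $v+su_k$, ray $k$ has normal velocity $\ip{\dot v}{u_k^\perp}+s\omega_k$, and the density is $\varphi(v)e^{-s\tau_k-s^2/2}$. Integrating over $s>0$, ray $k$ sweeps probability counterclockwise at the rate
\[
\varphi(v)\,\frac{\ip{\dot v}{u_k^\perp}+\mu_k\omega_k}{\lambda_k}.
\]
The three sector probabilities are stationary exactly when these three rates coincide. Writing their common value as $\varphi(v)\bar\omega$ and using (\ref{close}), we obtain
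\begin{equation}\label{vel}
\ip{\dot v}{u_k^\perp}=\lambda_k\bar\omega-\mu_k\omega_k,\qquad \bar\omega=\frac1S\sum_k\ell_k\mu_k\omega_k .
\end{equation}
The offset $h_j=\ip{v}{u_j^\perp}$ then satisfies
\[
\dot h_j=\ip{\dot v}{u_j^\perp}-\tau_j\omega_j=\lambda_j(\bar\omega-\omega_j)=\sum_{k\ne j}H_{jk}(v)(\omega_k-\omega_j).
\]
The same computation applies to the vertex $v+\delta_ju_j$, which has the same offset $h_j$ at every parameter value. Hence, if the whole table is stationary,
\[
\sum_{k\ne j}\Delta_{jk}(\omega_k-\omega_j)=0\quad(j=1,2),\qquad \Delta_{jk}=H_{jk}(v+\delta_ju_j)-H_{jk}(v).
\]
This is a linear system in $\omega_1-\omega_0$ and $\omega_2-\omega_0$, with determinant
\begin{equation}\label{det}
\boxed{\;\mathcal D=\Delta_{10}\Delta_{20}+\Delta_{10}\Delta_{21}+\Delta_{12}\Delta_{20}.\;}
\end{equation}
Suppose that $\mathcal D\ne0$. Then the $\omega_k$ are equal, and they vanish because $u_2$ is fixed in our coordinates. The angles of the triangle are thus stationary, and so are $\rho$ and $w_1$, which are smooth functions of those angles. By (\ref{vel}), the vertices for all three stimulus conditions are stationary, and hence so are $c_j$ and $d_j$. Lemma 1 is therefore reduced to showing that $\mathcal D\ne0$.

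\subsection*{Linking the parameters to Gaussian m-ADC response probabilities}
Let $e_1,\dots,e_m$ be the standard basis of $\RR^m$, and put $e_0=-(e_1+\dots+e_m)$. Any $m$ of these $m+1$ vectors form a basis with determinant $\pm1$. For each $i$,
\[
(U_1,\dots,U_m)=-\sum_{k\ne i}y_ke_k,\qquad y_k=U_i-U_k,
\]
where $k$ ranges over $\{0,\dots,m\}$. Response $i$ occurs when all $y_k\ge0$. Let $b=(-w_1c_1,\dots,-w_mc_m)$, and let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. Then
\[
P^i_j(t)=\int_{\RR_+^m}\varphi_\Sigma\Bigl(b+te_j+\sum_{k\ne i}y_ke_k\Bigr)dy .
\]
This integral converges locally uniformly for complex $t$, so it is entire. For $i\ne j$, the variables $t$ and $y_j$ enter only through their sum. Hence
\begin{equation}\label{L}
L_{ij}(t)=\int_{\RR_+^{m-1}}\varphi_\Sigma\Bigl(b+te_j+\sum_{k\ne i,j}y_ke_k\Bigr)dy .
\end{equation}
This is positive for real $t$, and symmetric in $i,j$ at $t=0$.

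\begin{thebibliography}{99}
\bibitem{gs} Green DM, Swets JA (1966) Signal Detection Theory and Psychophysics. New York: Wiley.
\bibitem{src} Sridharan D, Steinmetz NA, Moore T, Knudsen EI (2013) A mathematical model for distinguishing bias from sensitivity effects in multialternative detection tasks. arXiv:1310.4219.
\bibitem{jov} Sridharan D, Steinmetz NA, Moore T, Knudsen EI (2014) Distinguishing bias from sensitivity effects in multialternative detection tasks. Journal of Vision 14(9): 16.
\bibitem{hm} Hotz VJ, Miller RA (1993) Conditional choice probabilities and the estimation of dynamic models. Review of Economic Studies 60: 497--529.
\bibitem{hs} Hofbauer J, Sandholm WH (2002) On the global convergence of stochastic fictitious play. Econometrica 70: 2265--2294.
\bibitem{nt} Norets A, Takahashi S (2013) On the surjectivity of the mapping between utilities and choice probabilities. Quantitative Economics 4: 149--155.
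\bibitem{bgh} Berry S, Gandhi A, Haile P (2013) Connected substitutes and invertibility of demand. Econometrica 81: 2087--2111.
\bibitem{bunch} Bunch DS (1991) Estimability in the multinomial probit model. Transportation Research B 25: 1--12.
\bibitem{keane} Keane MP (1992) A note on identification in the multinomial probit model. Journal of Business and Economic Statistics 10: 193--200.
\bibitem{cdfm} Cherapanamjeri Y, Daskalakis C, Farina G, Mohammadpour S (2025) Learning correlated reward models: statistical barriers and opportunities. arXiv:2510.15839.
\bibitem{hv} Han S, Vytlacil EJ (2017) Identification in a generalization of bivariate probit models with dummy endogenous regressors. Journal of Econometrics 199: 63--73.
\bibitem{karlin} Karlin S (1968) Total Positivity. Stanford University Press.
\bibitem{iw} Iaria A, Wang A (2025) Real analytic discrete choice models of demand: theory and implications. Econometric Theory.
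\bibitem{dp} Dolgikh S, Potanin B (2026) Identification and maximum likelihood estimation of sequential multivariate probit models and their extensions. arXiv:2612.27537.
\bibitem{ar} Allen R, Rehbeck J (2019) Identification with additively separable heterogeneity. Econometrica 87: 1021--1054.
\bibitem{sp} Speissegger P (1999) The Pfaffian closure of an o-minimal structure. Journal f\"ur die reine und angewandte Mathematik 508: 189--211.
\bibitem{samp} Sampford MR (1953) Some inequalities on Mill's ratio and related functions. Annals of Mathematical Statistics 24: 130--132.
\bibitem{vdd} van den Dries L (1998) Tame Topology and O-minimal Structures. Cambridge University Press.
\bibitem{pl} Plackett RL (1954) A reduction formula for normal multivariate integrals. Biometrika 41: 351--360.
\end{thebibliography}

\appendix
\section*{Supporting Information: Appendix}
\section{Proofs of the lemmas}

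\subsection{Proof of Lemma 1: Nonsingularity of the 2-ADC Jacobian}
\textbf{Assertion:} \emph{The determinant $\mathcal D$ in (\ref{det}) is positive for every triangle, every $v$, and all $\delta_1,\delta_2>0$.}

\medskip\noindent\textbf{Proof:} Steps 2--4 treat the three rays symmetrically, so their conclusions hold under any permutation of the labels $0,1,2$.

\paragraph{Step 1: The normal hazard function.}
Put $W=\lambda'=\lambda\mu$ and $V=1-W=-\mu'$. Sampford \cite{samp} proved that $0<\lambda'<1$ and $\lambda''>0$ on $\RR$. Since $\lambda''=\lambda(\mu^2-V)$, we have
\begin{equation}\label{haz}
0<V<1,\qquad V<\mu^2,\qquad \mu\text{ and }V\text{ are decreasing}.
\end{equation}
Also $|\tau|V<\mu$. For $\tau\le0$ this follows from $\mu>|\tau|$, and for $\tau>0$ from $\tau V<\lambda\mu^2<\mu$. Thus $\log\mu(x\tau)$ has derivative of absolute value less than $1$ with respect to $\log x$, and so
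\begin{equation}\label{scale}
\gamma\mu(\tau)\le\mu(\gamma\tau)\le\mu(\tau)/\gamma\qquad(0<\gamma<1).
\end{equation}
We write $V_k=V(\tau_k)$ and $W_k=W(\tau_k)$.

\paragraph{Step 2: Derivatives along a ray.}
Let $\{j,k,l\}=\{0,1,2\}$ and put $\kappa_{jk}=-\ell_k\ip{u_j}{u_k}$. Then $|\kappa_{jk}|<\ell_k$, and $\kappa_{jk}+\kappa_{jl}=\ell_j$ by (\ref{close}). As $v$ moves at unit speed in direction $u_j$, we have $\tau_j'=1$ and $\ell_k\tau_k'=-\kappa_{jk}$. Let $q_j$ be the logarithmic derivative of $\lambda_j/S$ in this direction, and let $B_j=\ell_k\lambda_k+\ell_l\lambda_l$. Differentiating $S=B_j+\ell_j\lambda_j$ gives
\begin{equation}\label{q}
Sq_j=B_j\mu_j+\kappa_{jk}W_k+\kappa_{jl}W_l .
\end{equation}
The derivative of $H_{jk}$ is $(\lambda_j/S)\,r_{jk}$, where
\begin{equation}\label{r}
r_{jk}=\kappa_{jk}V_k+\ell_k\mu_kq_j,\qquad r_{jk}+r_{jl}=\ell_j+B_j\mu_j-\ell_j\mu_jq_j .
\end{equation}
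The second identity follows from the first and (\ref{q}). Each $\Delta_{jk}$ is the integral of $r_{jk}$ along the segment from $v$ to $v+\delta_ju_j$, against a positive weight that does not depend on $k$.

\paragraph{Step 3: If $\ip{u_j}{u_k}\le0$, then $r_{jk}>0$.}
Here $\kappa_{jk}\ge0$. If also $\kappa_{jl}\ge0$, then $q_j>0$ and the claim follows. Otherwise $\kappa_{jk}>|\kappa_{jl}|>0$. The claim is then clear for $q_j\ge0$. For $q_j<0$, the inequality $\ell_k\mu_k<S$ gives
\[
r_{jk}>\kappa_{jk}V_k+Sq_j=B_j\mu_j+\kappa_{jk}+\kappa_{jl}W_l>0 .
\]

\paragraph{Step 4: Two rays at an acute angle.}
Suppose that $\gamma=\ip{u_0}{u_1}>0$. By (\ref{close}),
\[
\kappa_{10}=-\gamma\ell_0,\qquad \kappa_{12}=\ell_1+\gamma\ell_0,\qquad
\kappa_{20}=\frac{\ell_0(\ell_0+\gamma\ell_1)}{\ell_2},\qquad \kappa_{21}=\frac{\ell_1(\ell_1+\gamma\ell_0)}{\ell_2}.
\]
So the other two inner products are negative, and $q_2$, $r_{12}$, $r_{20}$, $r_{21}$ are positive. Define
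\[
\beta(x)=\frac{x\ell_0}{\ell_1+x\ell_0},\qquad \beta_*=\beta(\gamma),\qquad
s=\gamma-\min(\lambda_0\mu_1,\gamma W_0)\in[\gamma V_0,\gamma).
\]
Note that $s=\gamma V_0$ exactly when $\mu_1\ge\gamma\mu_0$. The formulas for the $\kappa$'s give
\begin{equation}\label{kap}
\frac{\kappa_{20}}{\ell_0}\ge\gamma\,\frac{\kappa_{21}}{\ell_1},\qquad
\frac{\kappa_{20}}{\ell_2}\ge\beta_*,\qquad \ell_1^2\le\ell_2\kappa_{21}.
\end{equation}
We prove five claims about these functions of $v$:
\begin{enumerate}[(a)]
\item $r_{10}>-\beta_*V_0\,r_{12}$ wherever $\mu_1\ge\gamma\mu_0$.
\item $r_{10}>-\beta(s)\,r_{12}$ everywhere.
\item $r_{20}\ge\beta_*V_0\,(r_{20}+r_{21})$ everywhere.
\item $r_{20}\ge\beta(s)\,(r_{20}+r_{21})$ wherever $\mu_0\ge\gamma\mu_1$.
\item $V_0$ and $s$ are nonincreasing in direction $u_1$ and nondecreasing in direction $u_2$.
\end{enumerate}

\emph{Claim (a).} Write $\kappa=\kappa_{12}$ and $z=\beta_*V_0\in(0,1)$, so that $z\kappa=\gamma\ell_0V_0$. By (\ref{q}) and (\ref{r}),
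\begin{gather}
Sq_1=\ell_0\lambda_0(\mu_1-\gamma\mu_0)+\lambda_2(\ell_2\mu_1+\kappa\mu_2),\label{q1}\\
r_{10}+zr_{12}=q_1(\ell_0\mu_0+z\ell_2\mu_2)-z\kappa W_2.\nonumber
\end{gather}
When $\mu_1\ge\gamma\mu_0$, we may drop the first term of (\ref{q1}). Using $\ell_2^2>\kappa^2>\kappa\ell_1$, we get
\[
Sq_1(\ell_0\mu_0+z\ell_2\mu_2)>\lambda_2\mu_2\bigl(\kappa\ell_0\mu_0+z\ell_2^2\mu_1+z\kappa\ell_2\mu_2\bigr)>z\kappa W_2S .
\]

\emph{Claim (b).} If $\mu_1\ge\gamma\mu_0$, then $\beta(s)=\beta(\gamma V_0)\ge\beta_*V_0$, and (a) applies. Otherwise $s=\gamma-\lambda_0\mu_1$ and $0<\ell_0(\mu_0-s\mu_1)<S$. In this case the first term of (\ref{q1}) is negative and the second is positive, so $q_1(\mu_0-s\mu_1)>\lambda_0(\mu_1-\gamma\mu_0)$. By (\ref{r}),
\begin{align*}
\frac{r_{10}}{\ell_0}+\frac{s(r_{10}+r_{12})}{\ell_1}
&=s-\gamma V_0+q_1(\mu_0-s\mu_1)+\frac{sB_1\mu_1}{\ell_1}\\
&>s-\gamma V_0+\lambda_0\mu_1-\gamma W_0=0 .
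\end{align*}
This rearranges to (b).

\emph{Claim (c).} Write $B=B_2$. By (\ref{r}),
\begin{equation}\label{c}
\ell_2r_{20}-\kappa_{20}V_0(r_{20}+r_{21})=\ell_2q_2(\ell_0\mu_0+\kappa_{20}V_0\mu_2)-\kappa_{20}V_0\mu_2B .
\end{equation}
By (\ref{kap}), it suffices to show that this is nonnegative. From (\ref{haz}) we have $V_0\lambda_0\le\mu_0W_0$. Also $\mu_2S=B\mu_2+\ell_2W_2\le B\mu_2+\ell_2$. Together with (\ref{kap}), these give
\begin{align*}
V_0\mu_2\,\ell_0\lambda_0S&\le\ell_0\mu_0W_0(B\mu_2+\ell_2),\\
V_0\mu_2\,\ell_1\lambda_1S&\le V_0\mu_2\bigl[B(\ell_0\mu_0+\ell_2\mu_2)+\ell_2\kappa_{21}W_1\bigr].
\end{align*}
Add the two inequalities and multiply by $\kappa_{20}$. Using $V_0+W_0=1$, $\kappa_{20}<\ell_2$ and (\ref{q}), we obtain
\begin{align*}
\kappa_{20}V_0\mu_2BS&\le\ell_2\ell_0\mu_0(B\mu_2+\kappa_{20}W_0)+\ell_2\kappa_{20}V_0\mu_2(B\mu_2+\kappa_{21}W_1)\\
&\le\ell_2Sq_2(\ell_0\mu_0+\kappa_{20}V_0\mu_2).
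\end{align*}
So (\ref{c}) is nonnegative.

\emph{Claim (d).} The claim is equivalent to $r_{20}/\ell_0\ge s\,r_{21}/\ell_1$. By (\ref{r}) and (\ref{kap}), it suffices that $\mu_0\ge s\mu_1$ and $\gamma V_0\ge sV_1$. The first holds because $s<\gamma$. The second is clear if $s=\gamma V_0$. Otherwise $\mu_1<\mu_0$, so $V_1<V_0$ by (\ref{haz}), and it holds again.

\emph{Claim (e).} The coordinate $\tau_0$ increases in direction $u_1$ and decreases in direction $u_2$. This settles $V_0$, and also the term $\gamma W_0$ in $s$. The other term, $\lambda_0\mu_1$, attains the minimum only where $\mu_1\le\gamma\mu_0$. There, by (\ref{haz}) and (\ref{kap}), its logarithmic derivatives in directions $u_1$ and $u_2$ are respectively
\[
\gamma\mu_0-\frac{V_1}{\mu_1}\ge\gamma\mu_0-\mu_1\ge0,\qquad
-\frac{\kappa_{20}}{\ell_0}\mu_0+\frac{\kappa_{21}}{\ell_1}\frac{V_1}{\mu_1}\le\frac{\kappa_{21}}{\ell_1}(\mu_1-\gamma\mu_0)\le0 .
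\]
Along a line, the minimum is locally Lipschitz, and its derivative almost everywhere is that of a term attaining it. This proves (e).

\paragraph{Step 5: The sign of $\mathcal D$.}
By Step 4, at most one pair of rays has a positive inner product. If none does, all $\Delta_{jk}$ are positive by Step 3, and $\mathcal D>0$.

Suppose that $\ip{u_1}{u_2}>0$. Then $\Delta_{10},\Delta_{20}>0$. Apply (b) with the labels permuted, and use $\beta(s)<\beta(1)$. After integration,
\[
\frac{\Delta_{12}}{\Delta_{10}}>-\frac{\ell_2}{\ell_1+\ell_2},\qquad \frac{\Delta_{21}}{\Delta_{20}}>-\frac{\ell_1}{\ell_1+\ell_2}.
\]
Hence $\mathcal D/(\Delta_{10}\Delta_{20})=1+\Delta_{12}/\Delta_{10}+\Delta_{21}/\Delta_{20}>0$.

Suppose instead that $\gamma=\ip{u_0}{u_1}>0$; the case $\ip{u_0}{u_2}>0$ is symmetric. Now $\Delta_{12},\Delta_{20},\Delta_{21}>0$. The function $\tau_0-\gamma\tau_1$ is constant in direction $u_1$, and by (\ref{kap}) it is nonincreasing in direction $u_2$. We distinguish two cases according to its sign at the catch-trial vertex $v$.
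\begin{itemize}
\item If it is nonnegative, (\ref{scale}) gives $\mu_1\ge\gamma\mu_0$ on the whole segment from $v$ to $v+\delta_1u_1$. Use (a) and (c), and put $z=\beta_*V_0(v)$.
\item If it is negative, (\ref{scale}) gives $\mu_0\ge\gamma\mu_1$ on the whole segment from $v$ to $v+\delta_2u_2$. Use (b) and (d), and put $z=\beta(s(v))$.
\end{itemize}
In either case, (e) lets us replace the varying coefficient by its value $z$ at $v$, on both segments. Integration gives
\[
\Delta_{10}>-z\Delta_{12},\qquad \Delta_{20}\ge z(\Delta_{20}+\Delta_{21}).
\]
Therefore $\mathcal D=\Delta_{10}(\Delta_{20}+\Delta_{21})+\Delta_{12}\Delta_{20}>0$. \hfill$\square$

\subsection{Proof of Lemma 2: Degenerate parameters give degenerate tables}
\textbf{Assertion:} \emph{A sequence in $\Theta$ whose tables converge in $\mathcal T$ has a subsequence converging in $\Theta$.}

\medskip\noindent\textbf{Proof:} For $j=1,2$, the decision rule gives
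\[
p^0_0\le\Phi(c_j)\le1-p^j_0,\qquad p^0_j\le\Phi(c_j-d_j)\le1-p^j_j,\qquad p^0_0-p^0_j\le\Phi(c_j)-\Phi(c_j-d_j).
\]
Every entry of the limiting table is positive. So $c_j$ and $d_j$ are bounded, and $d_j$ is bounded away from zero. Pass to a subsequence along which all parameters converge, with limits $\rho\in[-1,1]$ and $w_1,w_2\in[0,1]$. By symmetry, assume that $w_1\ge w_2$ in the limit. Below we use weak convergence of the noise, under which the upper limit of the probabilities of a closed set is at most its limiting probability.

If $w_2\to0$, then
\[
p^1_0-p^1_2\le\Pr\{0\le w_1(\varepsilon_1-c_1)\le w_2(\varepsilon_2-c_2+d_2)\}\to0,
\]
contrary to (\ref{T}).

If $\rho\to-1$, then $\varepsilon_2=-\varepsilon_1$ in the limit. We have
\[
p^0_1=\Pr\{\varepsilon_1\le c_1-d_1,\ \varepsilon_2\le c_2\},\qquad p^2_0-p^2_1\le\Pr\{\varepsilon_1\ge c_1-d_1,\ \varepsilon_2\ge c_2\}.
\]
A positive limit for the first requires $c_1-d_1>-c_2$. A positive limit for the second requires $c_1-d_1<-c_2$. These are incompatible.

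If $\rho\to1$, then $\varepsilon_2=\varepsilon_1$ in the limit. Since $p^0_0-p^0_1\le\Pr\{\varepsilon_1\ge c_1-d_1,\ \varepsilon_2\le c_2\}$ has a positive limit, we must have $c_1-d_1<c_2$. Then $w_1(x-c_1+d_1)>w_2(x-c_2)$ for every $x\ge c_2$. Hence $p^2_1\to0$, again contrary to (\ref{T}).

The limit therefore lies in $\Theta$. \hfill$\square$

\subsection{Proof of Lemma 3: The noisier score attracts more errors}
\textbf{Assertion:} \emph{Under (\ref{couple}) and equality of the catch-trial probabilities, $j\ne0$ and $\tilde p^k(t)>p^k(t)$ for $t>0$.}

\medskip\noindent\textbf{Proof:} In case (a), $j\ne k=0$. In case (b), suppose that $\nu_0=0$, so that $\tilde U_0=U_0=0$. The NoGo probability is a product over locations, and $\tilde U_l\le U_l$ for $l\ne k$. Equality of the NoGo probabilities thus forces $\Pr\{\tilde U_k\le0\}\le\Pr\{U_k\le0\}$, that is, $x_*\le0$. Consequently $\tilde U_k>U_k$ whenever $U_k>0$. So response $k$ occurs in the second model whenever it occurs in the first. It occurs in the second model alone on the event $0<U_k<\max_{l\ne k}U_l<\tilde U_k$, which has positive probability. This contradicts equality of the catch-trial probabilities. Hence $\nu_0>0$ and $j\ne0$.

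Let $f$ and $F$ be the density and distribution function of $U_j=\tilde U_j$. Fix $t>0$ and put
\[
\Lambda(x)=\frac{f(x-t)}{f(x)},\qquad \bar\Lambda(x)=\frac{F(x-t)}{F(x)}=E[\Lambda(U_j)\mid U_j\le x].
\]
By strict log-concavity, $\Lambda$ is strictly increasing. So $\bar\Lambda$ is nondecreasing and $\bar\Lambda\le\Lambda$. For $i\ne j,k$, let $x_i=x_*-\sigma\nu_i/(\tilde\sigma-\sigma)\le x_*$, and define
\[
\Pi_k(x)=\bigl(\bar\Lambda(x)-\Lambda(x_*)\bigr)F(x),\qquad \Pi_i(x)=\bigl(\bar\Lambda(x_i)-\Lambda(x_*)\bigr)F(x).
\]
These functions have three properties.
\begin{enumerate}[(1)]
\item Since $\Pi_k'=(\Lambda-\Lambda(x_*))f$, the function $\Pi_k$ strictly decreases up to $x_*$ and strictly increases afterwards.
\item For $i,l\ne j,k$, the function $\Pi_i$ is nonincreasing, and $\Pi_i\le\Pi_l$ whenever $\nu_i\ge\nu_l$.
\item We have $\Pi_k\le\Pi_i$ on $(-\infty,x_i]$ and $\Pi_k\ge\Pi_i$ on $[x_i,\infty)$.
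\end{enumerate}
Let $I$ and $\tilde I$ index the largest score other than $j$ in the two models. For $i\ne j$, independence gives $p^i(t)=E[\mathbf 1_{\{I=i\}}F(U_I-t)]$. Therefore $E\,\Pi_I(U_I)$ equals $p^k(t)$ plus a fixed linear combination of catch-trial probabilities. The same holds in the second model, so
\[
\tilde p^k(t)-p^k(t)=E\bigl[\Pi_{\tilde I}(\tilde U_{\tilde I})-\Pi_I(U_I)\bigr].
\]
We claim that, almost surely,
\begin{equation}\label{chain}
\Pi_I(U_I)\le\Pi_{\tilde I}(U_{\tilde I})\le\Pi_{\tilde I}(\tilde U_{\tilde I}).
\end{equation}
The second inequality follows from (1), (2) and (\ref{couple}). It is almost surely strict on $\{\tilde I=k\}$, an event of positive probability. For the first inequality we may assume $I\ne\tilde I$. The definitions of $I$ and $\tilde I$ give $U_{\tilde I}\le U_I$ and $\tilde U_{\tilde I}-U_{\tilde I}\ge\tilde U_I-U_I$.
\begin{itemize}
\item If neither index is $k$, then $\nu_{\tilde I}\le\nu_I$, and (2) applies.
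\item If $I=k$ and $\tilde I=i$, then $(\tilde\sigma-\sigma)\zeta\le-\nu_i$, so $U_k\le x_i$. Thus $\Pi_k(U_k)\le\Pi_i(U_k)\le\Pi_i(U_i)$.
\item If $I=i$ and $\tilde I=k$, then likewise $U_k\ge x_i$. Thus $\Pi_i(U_i)\le\Pi_i(U_k)\le\Pi_k(U_k)$.
\end{itemize}
Taking expectations in (\ref{chain}) proves the assertion. \hfill$\square$

\subsection{Proof of Lemma 4: Some other error becomes no more frequent}
\textbf{Assertion:} \emph{Under the same hypotheses, some $i\notin\{j,k\}$ satisfies $\tilde p^i(t)\le p^i(t)$ for $t>0$.}

\medskip\noindent\textbf{Proof:} We keep the notation of Appendix A.3. In case (b), take $i=0$. The NoGo probability factors over locations, so
\[
\frac{\tilde p^0(t)}{\tilde p^0(0)}=\bar\Lambda(-\nu_0)\le\bar\Lambda(0)=\frac{p^0(t)}{p^0(0)} .
\]
The denominators are equal, which proves the assertion.

In case (a), let $i$ maximize $\nu_i$ over the locations other than $j$. Put
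\[
D(y)=\Pr\{\tilde I=i,\ \tilde U_i>y\}-\Pr\{I=i,\ U_i>y\}.
\]
Then
\[
\tilde p^i(t)-p^i(t)=\int D(y)f(y-t)\,dy,\qquad \int D(y)f(y)\,dy=0 .
\]

First let $y\ge x_*$, and suppose that $\tilde I=i$ and $\tilde U_i>y$. By the choice of $i$, the score $U_i$ is at least as large as that of every other location except possibly $j$. Also $U_0\le\max(x_*,\tilde U_0)\le\tilde U_i\le U_i$. So $I=i$ and $U_i>y$, apart from ties of probability zero. Hence $D\le0$ on $[x_*,\infty)$.

Next let $y<x_*$. Let $g_i$ be the density of $U_i$. Let $G_l$ and $G$ be the distribution functions of $U_l$ and $\zeta$. For $l\ne0$ the function $G_l$ is log-concave, as is $G$, because the densities are log-concave. We have $D'=g-\tilde g$, where
\[
g(y)=g_i(y)\,G_0(y)\prod_{l\ne0,i,j}G_l(y),\qquad
\tilde g(y)=g_i(y+\nu_i)\,G\Bigl(\frac{y-x_*}{\tilde\sigma}\Bigr)\prod_{l\ne0,i,j}G_l(y+\nu_l).
\]
The ratios $g_i(y)/g_i(y+\nu_i)$ and $G_l(y)/G_l(y+\nu_l)$ are nondecreasing by log-concavity. If $\sigma>0$, the remaining ratio is
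\[
G\Bigl(\frac{y-x_*}{\sigma}\Bigr)\Big/G\Bigl(\frac{y-x_*}{\tilde\sigma}\Bigr).
\]
It is nondecreasing for $y<x_*$, because $(\log G)'$ is positive and nonincreasing and $\sigma<\tilde\sigma$. If $\sigma=0$, then $g(y)=0$ for $y<x_*$.

In both cases $g/\tilde g$ is nondecreasing on $(-\infty,x_*)$. So $D$ is first nonincreasing and then nondecreasing there, where either phase may be absent. Since $D(x_*)\le0$, the set $\{D>0\}$ is empty or is a half-line $(-\infty,y_0)$. If it is empty, the assertion is immediate. Otherwise
\[
\tilde p^i(t)-p^i(t)=\int D(y)\bigl(\Lambda(y)-\Lambda(y_0)\bigr)f(y)\,dy\le0,
\]
because the integrand is nonpositive. \hfill$\square$

\subsection{Proof of Lemma 5: Finitely many contrasts suffice}
\textbf{Assertion:} \emph{For fixed $m$, the set of contrasts at which two parameter sets agree for location $j$ is either all of $(0,\infty)$ or finite, with a uniform bound on its size.}

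\medskip\noindent\textbf{Proof:} We use two published results.
\begin{itemize}
\item There is an o-minimal expansion of the real field with the following property \cite{sp}. Let $O\subset\RR^n$ be open, connected and definable, and let $h:O\to\RR$ be $C^1$. If $\partial h/\partial x_a=A_a(x,h(x))$ for definable $C^1$ functions $A_a:O\times\RR\to\RR$, then $h$ is definable.
\item In an o-minimal structure, the members of a definable family of sets have a uniformly bounded number of connected components \cite[Chapter 3]{vdd}.
\end{itemize}
The first result makes the exponential definable, and with it the logarithm and real powers.

Let $\Phi_n(x;C)$ be the distribution function of $\mathcal N(0,C)$ in $\RR^n$, regarded as a smooth function of $x$ and the positive definite matrix $C$. We show by induction that it is definable, starting from $\Phi_0=1$. The derivative $\partial_{x_a}\Phi_n$ is a univariate normal density times $\Phi_{n-1}$, evaluated at rational functions of $(x,C)$. So it is definable, and so are its own derivatives. By the heat equation for the normal density \cite{pl}, the derivative of $\Phi_n$ with respect to $C_{ab}$ is $\partial_{x_a}\partial_{x_b}\Phi_n$, halved when $a=b$. All first derivatives of $\Phi_n$ are thus smooth and definable on a convex open semialgebraic set. By the first result, $\Phi_n$ is definable.

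Each response probability is a value of $\Phi_m$ at definable functions of the contrast and the parameters. The sets of contrasts in the assertion therefore form a definable family, indexed by $j$ and the two parameter sets. Choose $K(m)$ larger than the bound on their number of components. A set containing $K(m)$ points then contains an interval. The response probabilities are real analytic in $\xi\in(0,\infty)$, so the set is all of $(0,\infty)$. \hfill$\square$

\subsection{Proof of Lemma 6: Recovery of the inverse covariance}
\textbf{Assertion:} \emph{As $s\to\infty$, $2s^{-2}\log|L_j(\mathrm is)|\to Q_{jj}$ and $L_{ij}(\mathrm is)/L_j(\mathrm is)\to-Q_{ij}/Q_{jj}$.}

\medskip\noindent\textbf{Proof:} Extend the notation by $Q_{jk}=e_j^{\top}Qe_k$ for $k=0,\dots,m$. Then $\sum_{k\ne j}Q_{jk}=-Q_{jj}<0$, so the set $N=\{k\ne j:Q_{jk}\ne0\}$ is nonempty. Expanding the quadratic form in (\ref{L}) gives
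\[
L_{ij}(t)=e^{-Q_{jj}t^2/2-t\,e_j^{\top}Qb}J_i(t),\qquad
J_i(t)=\int_{\RR_+^{m-1}}\varphi_\Sigma\Bigl(b+\sum_{k\ne i,j}y_ke_k\Bigr)e^{-t\sum_{k\ne i,j}Q_{jk}y_k}\,dy .
\]
The Gaussian factor and all its derivatives decay rapidly in $y$, because the vectors $e_k$ are linearly independent.

Put $t=\mathrm is$, and integrate by parts once in each variable $y_k$ with $k\in N\setminus\{i\}$. Each integration contributes a factor $(tQ_{jk})^{-1}$. One of the resulting terms is the boundary term in which all these variables vanish. Every other term contains an oscillatory integral, which tends to zero by the Riemann--Lebesgue lemma. Thus
\[
J_i(t)=\bigl(C_i+o(1)\bigr)\prod_{k\in N\setminus\{i\}}(tQ_{jk})^{-1},\qquad
C_i=\int_{y\ge0}\varphi_\Sigma\Bigl(b+\sum_{k\notin N\cup\{i,j\}}y_ke_k\Bigr)dy>0,
\]
where an integral over no variables means evaluation. For $i\in N$, the constant $C_i$ has a value $C$ that does not depend on $i$. For $i\notin N$, the product has one more factor of $t^{-1}$, and $Q_{ji}=0$. In both cases,
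\[
C^{-1}t^{|N|-1}\Bigl(\prod_{k\in N}Q_{jk}\Bigr)J_i(t)\to Q_{ji}.
\]
Summing over $i\ne j$ gives the nonzero limit $-Q_{jj}$, and the limit of the ratio follows. It also follows that $\log|\sum_{i\ne j}J_i(\mathrm is)|=O(\log s)$. The exponential factor in $L_{ij}(\mathrm is)$ has modulus $e^{Q_{jj}s^2/2}$, which gives the other limit. \hfill$\square$

\end{document}
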